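# How Many Coefficients Does a Multi-class Support Vector Machine Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A support vector machine (SVM) for $d$ classes expands its solution in the training examples, along directions in score space that are chosen before training. Maximum margin regression uses one direction per example, and the other standard machines use about $d$. We determine, up to logarithmic factors in $d$, how many are needed.

Suppose that the data are separated with unit margin by weights of norm $B$, and that the directions may be random and may depend on the labels. If directions are fixed per class, then $d-1$ are needed for every class. If the examples touch $N$ class scores in total, then the best worst-case risk is of order $dB^2/N$, so no loss and no input-independent sampling law improves on uniform negative sampling. With $N$ dense directions, drawn independently across examples and treating all classes alike, the best risk is of order $\sqrt d\,B^2/N$ up to logarithms. Finally, sharing random directions among blocks of examples of all sizes gives a convex machine with at most one coefficient per example and risk $O(B^2\ln^2 d/N)$. The lower bounds hold however the coefficients are trained.

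**Keywords:** support vector machines, multi-class classification, negative sampling, kernel expansions, sample complexity

## 1. Introduction

The decision function of a multi-class SVM trained on $\ell$ examples has the form

$$f(x)=\sum_{i=1}^{\ell}\sum_{p}\alpha_{i,p}\,k(x_i,x)\,\nu_{i,p},\qquad \nu_{i,p}\in\mathbb R^d . \tag{1}$$

The coefficients $\alpha_{i,p}$ are learned, while the directions $\nu_{i,p}$ belong to the design of the machine. Doğan, Glasmachers and Igel (2016) bring nine machines into this form. One of them, maximum margin regression (MMR, Szedmak et al., 2006), has a single coefficient per example. It was the fastest in their study and among the least accurate. The other eight, including the machines of Weston and Watkins (1999, WW) and Crammer and Singer (2002, CS), have about $d$ coefficients per example.

We ask whether this factor $d$ is the price of accuracy. Can one direction per example, chosen without looking at the inputs, give the large-margin guarantee of the full machines? We show that it can, up to a factor $\ln^2 d$, and that the obvious ways of choosing the directions cannot.

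Several lines of work shorten the expansion (1). Reduced SVMs and Nyström methods keep a random subset of the examples (Lee and Mangasarian, 2001; Rudi et al., 2015). The closest result to ours is by Balcan et al. (2006), who show for two classes that the span of $O(B^2/\varepsilon)$ random examples contains a classifier of risk $\varepsilon$. Used for $d$ classes, this approach spends $d$ coefficients per retained example, or $O(dB^2/\varepsilon)$ in total. We need $O(B^2\ln^2d/\varepsilon)$. Output codes and output sketches reduce the dimension of score space (Dietterich and Bakiri, 1995; Hsu et al., 2009; El Ahmad et al., 2024), with guarantees that rest on additional structure such as sparsity or spectral decay. Random projections of a joint feature map also give few parameters (Weinberger et al., 2009), but their basis functions are not of the form used in (1).

Negative sampling compares the true class with a few random ones. Its asymptotic efficiency, implicit losses and gradient noise have been analyzed for particular families of losses (Ma and Collins, 2018; Bamler and Mandt, 2020; Rawat et al., 2021). Our lower bounds cover all losses at once because, like those of Warmuth and Vishwanathan (2005) for scalar kernel methods, they use only the span in which the solution lies. Mining hard negatives (Crammer and Singer, 2003; Reddi et al., 2019) escapes these bounds by inspecting the inputs.

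Section 2 sets up the framework and summarizes the results. Section 3 proves the lower bounds, and Section 4 constructs the machines that match them. Section 5 draws conclusions and lists what remains open.

## 2. A Framework for Expansions with Few Coefficients

Let $Y=\{1,\dots,d\}$ with $d\ge4$. We identify inputs with their feature vectors, which lie in the unit ball of a separable Hilbert space $\mathcal H$. A hypothesis is a linear map $W:\mathcal H\to\mathbb R^d$ with rows $w_c$ and norm $\|W\|^2=\sum_c\|w_c\|^2$. There are no offset terms. We write $u\otimes x$ for the map $x'\mapsto\langle x,x'\rangle u$, $e_c$ for the unit vectors of $\mathbb R^d$, and $\mathbf 1$ for their sum. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 2.1 Large-margin Problems

**Definition 1 (margin and risk)** *The margin of $W$ at $(x,y)$ is*
$$\mu(W;x,y)=(Wx)_y-\max_{c\ne y}(Wx)_c ,$$
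*and the risk is $\mathcal R(W)=P(\mu(W;x,y)\le0)$. The class $\mathcal P(d,B)$ consists of the distributions for which some $W^*$ with $\|W^*\|\le B$ has margin at least one almost surely.*

Ties count as errors. Breaking them uniformly at random would change our lower bounds by at most a factor of two. If all classes occur, then the rows of $W^*$ have mutual distance at least one, which forces $B^2\ge(d-1)/2$. The assumption $B^2\ge148\,d$ made below is therefore mild.

### 2.2 Expansion Schemes

**Definition 2 (scheme)** *A scheme maps the labels $y_1,\dots,y_\ell$ of an i.i.d. sample, together with independent randomness, to subspaces $U_1,\dots,U_\ell\subset\mathbb R^d$. It has size $N$ if always $\sum_i\dim U_i\le N$. Its hypothesis space and its worst-case error are*
$$\mathcal W=\Big\{\sum_i u_i\otimes x_i\ \Big|\ u_i\in U_i\Big\},\qquad 
\mathcal E=\sup_{P\in\mathcal P(d,B)}\mathbb E\inf_{W\in\mathcal W}\mathcal R(W).$$

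The infimum lets the coefficients be chosen with full knowledge of $P$. A lower bound on $\mathcal E$ thus applies to every training method and every choice of the regularization parameter.

Suppose that the loss of example $i$ depends only on the projection of $Wx_i$ onto $U_i$. Orthogonal projection of $W$ onto $\mathcal W$ then preserves all losses, so every minimizer of the norm-regularized empirical risk lies in $\mathcal W$. So do the iterates of gradient descent started at zero. In the dual template of Doğan et al., $\dim U_i$ is at most the number of dual variables of example $i$.

Adding the same vector to all rows of $W$ changes no margin, so the sum-to-zero constraint plays no role here. A bar denotes *centering*, the orthogonal projection onto $\mathbf 1^\perp$.

**Definition 3 (types of schemes)** *A scheme*

- *is* fixed *if $U_i=U(y_i)$ for given subspaces $U(1),\dots,U(d)$;*
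- touches $N$ scores *if it selects sets $S_i\subset Y$ with $\sum_i|S_i|\le N$ such that $U_i$ lies in the span of $\mathbf 1$ and $\{e_c\mid c\in S_i\}$;*
- *is* local *if the $U_i$ are drawn independently, each from a law depending only on $i$ and $y_i$;*
- *is* symmetric *if it is local and these laws are equivariant under permutations of the classes.*

MMR is a fixed scheme that touches $\ell$ scores, and WW and CS are fixed schemes that touch $d\ell$ scores. Sampling $r$ negatives per example touches $(r+1)\ell$ scores, whether they are drawn uniformly, by label frequency, or from the labels of a mini-batch. Table 1 collects our results.

| scheme | lower bound | achieved with one direction per example |
|---|---|---|
| touching $N$ scores | $d$ (Theorem 6) | $d$ (Theorem 10) |
| symmetric, size $N$ | $\sqrt{d/\ln d}$ (Theorem 7) | $\sqrt{d\ln d}$ (Theorem 11) |
| arbitrary, size $N$ | $1$ (Theorem 6) | $\ln^2d$ (Theorem 12) |

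Table 1: Worst-case risk on $\mathcal P(d,B)$ for $B^2\ge148\,d$. An entry $t$ stands for a bound of order $\min\{1,\,tB^2/N\}$.

## 3. Limits of Fixed, Sparse, and Symmetric Directions

### 3.1 Fixed Directions

We begin with the deterministic template. It cannot save a single direction, not even for a single class.

**Theorem 4** *Consider a fixed scheme with $\dim\bar U(y)<d-1$ for some class $y$. There is a finitely supported distribution, separable with positive margin, such that $\mathcal R(W)\ge1/(d^2+d)$ for every sample of every size and every $W\in\mathcal W$.*

**Proof** Let the deficient class be $1$ and put $V=\mathbf 1^\perp$. For $\eta>0$ consider the following $d^2+d$ points of $V\oplus V$:

- the points $(t,t)$ with $t=\eta\bar e_y-\bar e_c$ and $c\ne y$, labeled $y$;
- the points $(\eta\bar e_1,\pm\bar e_c)$ with $c\in Y$, labeled $1$.

The map $(t,t')\mapsto t$ separates them with margin $\eta$.

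Write a centered hypothesis as $W(t,t')=W_1t+W_2t'$ with $W_1,W_2:V\to V$. Points with labels other than $1$ are orthogonal to all vectors $(t,-t)$. Hence every centered element of $\mathcal W$, for any sample, satisfies
$$\operatorname{range}(W_1-W_2)\subset\bar U(1). \tag{2}$$

Suppose that for every $\eta>0$ some centered $W$ satisfying (2) classifies all points correctly. Normalize it to $\|W\|=1$ and take a limit point $W$ as $\eta\to0$.

Both vectors $\pm W_2\bar e_c$ attain their maximum in coordinate $1$. So they are constant, and hence zero. This gives $W_2=0$. The vector $-W_1\bar e_c$ then attains its maximum in every coordinate $y\neq c$, so $W_1\bar e_c=\lambda_c\bar e_c$. Up to scale, the only linear relation among the $\bar e_c$ is $\sum_c\bar e_c=0$, so all $\lambda_c$ are equal. Thus $W_1$ is a non-zero multiple of the identity, contradicting (2).

For some $\eta$, therefore, every such $W$ errs on at least one point. Rescale the points into the unit ball and give them equal mass. ∎

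### 3.2 An Artificial Learning Problem

Random directions avoid this failure, at a cost in sample size. We measure the cost on a problem built from four-class gadgets.

A *gadget* consists of four distinct classes $c_0,\dots,c_3$ and a space $F$ with orthonormal basis $a_0,a_1,v_0,v_1$. Indices are taken modulo four, with $a_{k+2}=-a_k$ and $v_{k+2}=-v_k$. Put $p_k=a_k+v_k$. Class $c_k$ occupies the two points $p_k\pm12v_{k+1}$. Its *neighbors* are $c_{k-1}$ and $c_{k+1}$, and we write $c\sim y$ if $c$ is a neighbor of $y$. Define
$$\gamma(W)=\max_k\ \langle w_{c_k},a_k-v_k\rangle .$$

**Lemma 5** *Let $z\perp F$, and let $\max_c(Wx)_c\ge0$ for all $x\in F+\mathbb Rz$. Suppose that $W$ has positive margin at $(p_k\pm12v_{k+1}\pm z,\ c_k)$ for all $k$ and all signs. Then $\gamma(W)>0$ and $\|Wz\|_\infty\le6\gamma(W)$.*

**Proof** Decision regions are convex. So the region of $c_k$ contains $p_k$ and $p_k\pm h$, for $h=12v_{k+1}$ and for $h=z$. Let $m=\max_k\langle w_{c_k},p_k\rangle$. From $p_{k+2}=-p_k$ we get $\|Wp_k\|_\infty\le m$ for all $k$, and $m>0$ because there are no ties.

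The winning scores $\langle w_{c_k},p_k\pm h\rangle$ are non-negative, so $|\langle w_{c_k},h\rangle|\le m$. For every class $c$,
$$|\langle w_{c_k}-w_c,h\rangle|\le\langle w_{c_k}-w_c,p_k\rangle\le2m .$$
Hence $\|Wh\|_\infty\le3m$. That is, $\|Wz\|_\infty\le3m$ and $\|Wv_k\|_\infty\le m/4$ for all $k$. Since $a_k-v_k=p_k-2v_k$, we conclude that $\gamma(W)\ge m/2$. ∎

Assume $B^2\ge148\,d$, and let $q=\lfloor d/4\rfloor$ and $H=\lfloor B^2/(148d)\rfloor$. Arrange the first $4q$ classes into $q$ ordered quadruples by a uniformly random permutation $\pi$. The problem has $H$ *layers*. Each layer has its own gadget for every quadruple and its own noise space $\mathbb R^n$. In addition there is a unit vector $b_c$ for each class. All these spaces and vectors are mutually orthogonal.

Given $K>0$, set $\varepsilon=\min\{1,KH/N\}$. To draw an example from $P_\pi$, draw $y$ uniformly from the $4q$ classes. With probability $1-\varepsilon$ let $x=b_y$. Otherwise pick a layer uniformly, and in its gadget with $c_k=y$ let
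$$x=147^{-1/2}\,(p_k\pm12v_{k+1}+z).$$
The sign is uniform. In the *noiseless* variant $z=0$. In the *noisy* variant $z$ is uniform on $\{\pm n^{-1/2}\}^n$ in the noise space of the layer.

Both variants belong to $\mathcal P(d,B)$. For a used class $c$, take $w_c^*=b_c+\sqrt{147}\sum a_k$, where the sum runs over the $H$ gadgets with $c_k=c$, and let the other rows vanish. Then the margin is one and $\|W^*\|^2\le148\,dH\le B^2$.

We record three facts.

**(F1)** The labels, and hence the choices of the scheme, are independent of $\pi$, the layer assignments and the noise. If $I$ is the set of examples in a given layer, then $\mathbb E\sum_{i\in I}\dim U_i\le K$ for a scheme of size $N$, and $\mathbb E\sum_{i\in I}|S_i|\le K$ for a scheme touching $N$ scores. Given the labels, the choices of the scheme and $I$, each neighbor of $y_i$ is uniform on $4q-1\ge3q$ classes.

**(F2)** Absorb the factor $147^{-1/2}$ into the $u_i$. The vector $a_k-v_k$ is orthogonal to all examples except those of the classes $c_{k\pm1}$ in the same gadget. Therefore every $W\in\mathcal W$ satisfies, in each gadget,
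$$\gamma(W)\le12\sum_{i\text{ in the gadget}}\ \sum_{c\sim y_i}|u_{i,c}| . \tag{3}$$

**(F3)** Suppose that in each layer the smallest error rate over $\mathcal W$ has expectation at least $\beta$, with respect to $\pi$ and the sample. Summing over layers and choosing the worst $\pi$ gives
$$\mathcal E\ge\beta\varepsilon\ge\beta\min\Big\{1,\frac{KB^2}{296\,dN}\Big\}. \tag{4}$$

### 3.3 Sparse Directions

By Lemma 5 and (3), some example in each gadget has to act on the score of a neighbor. A scheme does not know which classes the neighbors are.

**Theorem 6** *Let $B^2\ge148\,d$. Every scheme of size $N$ has $\mathcal E\gtrsim\min\{1,B^2/N\}$. Every scheme touching $N$ scores has*
$$\mathcal E\gtrsim\min\{1,\ dB^2/N\}.$$

**Proof** Use the noiseless problem and fix a layer.

For the first claim take $K=q/2$. In expectation at least half of the gadgets contain no example with $U_i\ne\{0\}$. On these gadgets all scores tie, so (4) holds with $\beta=1/2$.

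For the second claim take $K=q^2/2$. Subtracting multiples of $\mathbf 1$, we may assume that $u_i$ is supported on $S_i$. Call a gadget *lucky* if one of its examples has a neighbor in $S_i$, or if the sets $S_i$ of its examples cover $Y$. By (F1), the expected number of lucky gadgets is at most
$$\frac{2K}{3q}+\frac Kd\le\frac q2 .$$
In any other gadget, every $W\in\mathcal W$ has a row that vanishes on $F$, and $\gamma(W)\le0$ by (3). By Lemma 5 with $z=0$, one of the eight points is misclassified. So (4) holds with $\beta=1/16$. ∎

### 3.4 Symmetric Directions

A dense direction acts weakly on every class, including the neighbors. Using this weak action requires large coefficients, and these amplify the noise. The noise can be canceled only if many examples have similar directions.

Let $P_i$ be the orthogonal projection onto $\bar U_i$. We say that a local scheme of size $N$ has *overlap* $\kappa\in[1/d,1]$ if $\sum_i\mathbb EP_i\preceq\kappa N\,\mathrm{Id}$ when the labels are uniform on $Y$.

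We use the matrix Chernoff bounds (Tropp, 2015, Theorem 5.1.1). Let $X$ be a sum of independent positive semi-definite $D\times D$ matrices of norm at most $\Lambda$, and let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\mathbb EX$. Then
$$\mathbb E\lambda_{\max}(X)\le2\mu_++\Lambda\ln D,\qquad 
\Pr\big(\lambda_{\min}(X)\le\mu_-/2\big)\le De^{-\mu_-/(8\Lambda)} . \tag{5}$$

**Theorem 7** *Let $B^2\ge148\,d$. Every local scheme of size $N$ and overlap $\kappa$ has*
$$\mathcal E\gtrsim\min\Big\{1,\ \frac{B^2}{N\sqrt{\kappa\ln d}}\Big\}.$$
*In particular, every symmetric scheme of size $N$ has $\mathcal E\gtrsim\min\{1,\sqrt{d/\ln d}\;B^2/N\}$.*

**Proof** For a symmetric scheme and uniform labels, $\mathbb EP_i$ commutes with all permutations and annihilates $\mathbf 1$. So it is a multiple of the centering projection, and taking traces gives overlap $1/(d-1)$. It remains to prove the first claim.

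Use the noisy problem with
$$K=\frac{\delta d}{\sqrt{\kappa\ln d}},\qquad\Lambda=8(4\kappa K+\ln d),\qquad n=\lceil40\Lambda\ln d\rceil ,$$
where $\delta\in(0,1)$ is an absolute constant chosen below. Then $K\le d^{3/2}$ and
$$nK\lesssim\kappa K^2\ln d+K\ln^2d\le\delta^2d^2+\delta\,(d\ln d)^{3/2}\lesssim\delta d^2 . \tag{6}$$

Center all hypotheses, so that $u_i\in\bar U_i$ and the largest score is always non-negative. Fix a layer with example set $I$ and noise vectors $z_i$. Put $\omega_i=\sum_{c\sim y_i}\|P_ie_c\|$.

*A typical sample.* By (F1), $\mathbb E\sum_{i\in I}\omega_i^2\le4K/(3q)$. The labels are uniform on at least half of $Y$, so $\mathbb E\sum_{i\in I}P_i\preceq2\kappa K\,\mathrm{Id}$. The matrices $1_{\{i\in I\}}P_i$ are independent because the scheme is local. By (5) and Markov's inequality, each of the following holds with probability at least $7/8$:
$$\sum_{i\in I}\dim\bar U_i\le8K,\qquad\sum_{i\in I}P_i\preceq\Lambda\,\mathrm{Id},\qquad\sum_{i\in I}\omega_i^2\le\frac{11K}q . \tag{7}$$

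*The noise cannot be canceled.* Condition on everything except the noise, and assume (7). The restriction of $W$ to the noise space is $Z=\sum_{i\in I}u_i\otimes z_i$, and
$$\|Z\|^2=\frac1n\sum_{j=1}^n\Big\|\sum_{i\in I}\sigma_{ij}u_i\Big\|^2$$
with independent uniform signs $\sigma_{ij}$. The $n$ summands are independent quadratic forms on $\bigoplus_{i\in I}\bar U_i$. Each has mean $\sum_i\|u_i\|^2$ and operator norm $\lambda_{\max}(\sum_{i\in I}P_i)\le\Lambda$. By (5), except with probability $8Ke^{-n/(8\Lambda)}\le8d^{-7/2}\le1/8$,
$$\sum_{i\in I}\|u_i\|^2\le2\|Z\|^2\qquad\text{for all choices of the }u_i . \tag{8}$$
Thus (7) and (8) hold together with probability at least $1/2$. Assume that they do, and fix any $W\in\mathcal W$.

*The action on the neighbors is small.* We have $|u_{i,c}|\le\|u_i\|\,\|P_ie_c\|$. So the right-hand sides of (3), summed over the $q$ gadgets, total at most
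$$12\sum_{i\in I}\|u_i\|\,\omega_i\le12\sqrt{22K/q}\ \|Z\| .$$
Hence at least half of the gadgets satisfy
$$\gamma(W)\le24\sqrt{22K/q^3}\ \|Z\| . \tag{9}$$

*The action on the noise is large.* A fresh noise vector $z$ satisfies $\mathbb E\|Zz\|^2=\|Z\|^2/n$ and $\mathbb E\|Zz\|^4\le3\|Z\|^4/n^2$. By the Paley–Zygmund inequality, with probability at least $1/12$,
$$\|Wz\|_\infty\ge\frac{\|Zz\|}{\sqrt d}\ge\frac{\|Z\|}{\sqrt{2nd}} . \tag{10}$$

By (6) and $q\ge d/7$, we can fix $\delta$ so small that $144\sqrt{22K/q^3}<1/\sqrt{2nd}$. Then (9) and (10) give $\|Wz\|_\infty>6\gamma(W)$ if $Z\ne0$, and $\gamma(W)\le0$ if $Z=0$. In both cases Lemma 5 shows that one of the sixteen points $p_k\pm12v_{k+1}\pm z$ is misclassified.

Since $z$ and $-z$ have the same law, the error rate of $W$ in the layer is at least $\frac12\cdot\frac1{12}\cdot\frac1{16}$. So (4) holds with $\beta=1/768$. ∎

## 4. Machines with One Coefficient per Example

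We now match the three rows of Table 1. Each machine minimizes a regularized squared hinge loss. Throughout this section $P\in\mathcal P(d,B)$ has separator $W^*$, and $x$ is an independent test input.

### 4.1 Two Standard Tools

The first tool is a leave-one-out bound of a familiar kind (e.g., Zhang, 2003).

**Lemma 8** *Let $\mathcal Z,\mathcal Z_1,\dots,\mathcal Z_n$ be i.i.d. non-empty finite subsets of the ball of radius $R$ in a Hilbert space. Put $\xi(\theta,\mathcal Z)=\max_{\zeta\in\mathcal Z}[1-\langle\theta,\zeta\rangle]_+$, and let $\hat\theta$ minimize $R^2\|\theta\|^2+\sum_i\xi(\theta,\mathcal Z_i)^2$. Then for every $\theta$,*
$$\mathbb E\,\xi(\hat\theta,\mathcal Z)\le\frac{2R^2\|\theta\|^2}{n+1}+2\,\mathbb E\,\xi(\theta,\mathcal Z)^2 .$$

**Proof** Let $\vartheta$ be the minimizer for $n+1$ sets, with losses $\xi_i$. The optimality condition reads $R^2\vartheta=\sum_i\xi_i\zeta_i$, where $\zeta_i\in\operatorname{conv}\mathcal Z_i$ and $\langle\vartheta,\zeta_i\rangle=1-\xi_i$ whenever $\xi_i>0$. Taking the inner product with $\vartheta$ shows that the optimal value equals $\sum_i\xi_i$.

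The objective without term $i$ is $2R^2$-strongly convex and has the subgradient $2\xi_i\zeta_i$ at $\vartheta$. Its minimizer is therefore within $\xi_i/R$ of $\vartheta$, and has loss at most $2\xi_i$ on $\mathcal Z_i$. Average over $i$, bound the optimal value by the value at $\theta$, and take expectations. ∎

The second tool is the martingale form of Nemirovski's inequality.

**Lemma 9** *Let $V_1,\dots,V_n$ be an adapted, square-integrable sequence in $\mathbb R^d$. Then*
$$\mathbb E\Big\|\sum_t(V_t-\mathbb E_{t-1}V_t)\Big\|_\infty^2\le22\ln d\,\sum_t\mathbb E\|V_t\|_\infty^2 .$$

**Proof** For $p\ge2$, the function $\Phi=\|\cdot\|_p^2$ satisfies $\Phi(a+b)\le\Phi(a)+\langle\nabla\Phi(a),b\rangle+(p-1)\Phi(b)$ (Dümbgen et al., 2010). Apply this to the partial sums, where the linear terms have mean zero. Choose $p=2\ln d$, so that $\|\cdot\|_\infty^2\le\Phi\le e\|\cdot\|_\infty^2$. Centering the $V_t$ costs a factor of four, and $8e<22$. ∎

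### 4.2 Negative Sampling

Draw $c_i$ uniformly from $Y\setminus\{y_i\}$, and let $\hat W$ minimize
$$2\|W\|^2+\sum_i\big[1-(Wx_i)_{y_i}+(Wx_i)_{c_i}\big]_+^2 .$$
This machine has $\ell$ dual variables and touches $2\ell$ scores. The following routine bound shows that Theorem 6 is tight.

**Theorem 10** *The negative sampling machine satisfies $\mathbb E\mathcal R(\hat W)\le4(d-1)B^2/(\ell+1)$.*

**Proof** Apply Lemma 8 with $\mathcal Z=\{(e_y-e_c)\otimes x\}$, $R^2=2$ and $\theta=W^*$. At a misclassified point, $\xi\ge1$ for at least one of the $d-1$ values of $c$. ∎

If $\mathcal Z$ contains these elements for all $c\ne y$, the lemma gives risk $4B^2/(\ell+1)$ for the full CS machine with squared hinge loss. Per score touched, the two machines are therefore equally good in the worst case, up to a constant.

### 4.3 Independent Random Signs

Let $U_i=\mathbb Rg_i$ with independent uniform $g_i\in\{\pm1\}^d$. This scheme is symmetric and has size $\ell$. Put $n=\lfloor\ell/2\rfloor\ge1$, and let $\hat W$ minimize
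$$2\|W\|^2+\sum_{i>n}[1-\mu(W;x_i,y_i)]_+^2$$
over the span $\mathcal W_n$ of $g_1\otimes x_1,\dots,g_n\otimes x_n$.

**Theorem 11** *The random sign machine satisfies $\mathbb E\mathcal R(\hat W)\lesssim\sqrt{d\ln d}\;B^2/\ell$.*

We find a good element of $\mathcal W_n$ by the averaged least-mean-squares recursion (cf. Bach and Moulines, 2013). The recursion is too slow to converge in $n$ steps, so we aim it at an inflated target.

**Proof** Condition on $\mathcal W_n$, and apply Lemma 8 to the projections onto $\mathcal W_n$ of the elements $(e_y-e_c)\otimes x$, $c\ne y$. Any $\tilde W$ has hinge loss at most $2\|(\tilde W-W^*)x\|_\infty$. Hence, for every $\tilde W\in\mathcal W_n$ determined by the first $n$ pairs $(g_i,x_i)$,
$$\mathbb E\mathcal R(\hat W)\le\frac4n\,\mathbb E\|\tilde W\|^2+8\,\mathbb E\|(\tilde W-W^*)x\|_\infty^2 . \tag{11}$$

*The target.* Let $\Sigma=\mathbb E\,x\otimes x$, $A=\mathrm{Id}-\Sigma/d$ and $\tau=\sqrt{d\ln d}\le d$. For $\lambda\in[0,1]$ put
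$$\rho_t(\lambda)=1-(1-\lambda/d)^t,\qquad\rho=\frac1n\sum_{t=1}^n\rho_t .$$
Since $\rho_t$ is increasing and concave in $t$ with $\rho_0=0$, we have $\rho_t\le\rho_n\le2\rho$ for $t\le n$. For $\lambda\ge\tau/n$ we have $\rho_n\ge1-e^{-\tau/d}\ge\tau/(2d)$, and so $\rho\ge\tau/(4d)$. Let $h=1/\rho$ for such $\lambda$ and $h=0$ otherwise. The target is $M=W^*h(\Sigma)$.

*The recursion.* Set $W_0=0$ and
$$\beta_t=\langle g_t,(M-W_{t-1})x_t\rangle,\qquad W_t=W_{t-1}+\frac{\beta_t}d\,g_t\otimes x_t,\qquad\tilde W=\frac1n\sum_{t=1}^nW_t .$$
The increment has conditional mean $(M-W_{t-1})\Sigma/d$. Let $\Delta_t$ be its deviation from this mean. Then
$$W_t=M\rho_t(\Sigma)+\sum_{s\le t}\Delta_sA^{t-s}. \tag{12}$$

*The norm.* From $\|g_t\otimes x_t\|^2\le d$ we get $\|M-W_t\|^2\le\|M-W_{t-1}\|^2-\beta_t^2/d$. Summing and taking expectations yields
$$\mathbb E\|W_t\|^2+\frac1d\sum_{s\le t}\mathbb E\beta_s^2\le2\langle M,M\rho_t(\Sigma)\rangle\le2B^2\sup_\lambda h^2\rho_t\le\frac{16\,dB^2}\tau . \tag{13}$$
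In particular $\mathbb E\|\tilde W\|^2\le16\tau B^2$, because $d\le\tau^2$.

*The error.* Averaging (12) gives
$$\tilde W=M\rho(\Sigma)+\sum_{s=1}^n\Delta_sG_s,\qquad G_s=\frac1n\sum_{j=0}^{n-s}A^j .$$
The first term is $W^*$ with the eigenspaces of $\Sigma$ below $\tau/n$ removed. So $\mathbb E\|(M\rho(\Sigma)-W^*)x\|^2\le\tau B^2/n$.

For the second term, note that $0\preceq G_s\preceq\mathrm{Id}$ and $\Sigma G_s\preceq(d/n)\mathrm{Id}$. These operators commute, so $G_s\Sigma G_s\preceq(d/n)\mathrm{Id}$. The vector $\Delta_sG_sx$ is the conditionally centered version of $V_s=d^{-1}\beta_s\langle x_s,G_sx\rangle g_s$. Averaging over $x$ first gives $\mathbb E\|V_s\|_\infty^2\le\mathbb E\beta_s^2/(dn)$. By Lemma 9, applied for fixed $x$, and by (13),
$$\mathbb E\Big\|\sum_s\Delta_sG_sx\Big\|_\infty^2\le22\ln d\cdot\frac{16\,dB^2}{\tau n}=\frac{352\,\tau B^2}n .$$
Both terms of (11) are therefore $O(\tau B^2/n)$. ∎

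### 4.4 Multilevel Codes

Theorem 7 suggests that many examples should share a direction. Our last machine shares directions at all scales. Coarse features of the input distribution are captured by few examples, and they receive many directions. Fine features need many examples, but they contribute little to the scores, so few directions suffice for them.

Let $J=\lceil\log_2d\rceil$ and $\ell\ge4(J+1)$. Let $L\geq1$ be the largest integer with $(J+1)2^L\le\ell/2$, and put $s_0=\max\{0,L-J\}$. From the first half of the sample form the following disjoint blocks.

- For each class $c$ there is a *base block* $b$ of $2^{s_0}-1$ examples, of arbitrary labels. It has direction $g_b=e_c$ and weight $m_b=1$.
- For each *level* $s=s_0+1,\dots,L$ there are $2^{L-s}$ blocks $b$ of $2^s$ examples. Each has an independent uniform direction $g_b\in\{\pm1\}^d$ and weight $m_b=2^{L-s}$.

There are at most $J$ levels. Each level uses $2^L$ examples, and the base blocks use at most $2^L$ together, so the blocks fit. Every example in block $b$ receives the single direction $g_b$.

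Let $\mathcal H_b$ be the span of the inputs in block $b$. For $\theta=(\theta_b)$ with $\theta_b\in\mathcal H_b$ put $W_\theta=\sum_bm_b^{-1/2}g_b\otimes\theta_b$. The machine returns $\hat W=W_{\hat\theta}$, where $\hat\theta$ minimizes
$$4(J+1)\sum_b\|\theta_b\|^2+\sum_{i>\ell/2}[1-\mu(W_\theta;x_i,y_i)]_+^2 .$$
This is a convex problem with at most $\ell/2$ unknowns, and it accesses the inputs only through the kernel.

**Theorem 12** *The multilevel machine satisfies $\mathbb E\mathcal R(\hat W)\lesssim B^2\ln^2d\,/\,\ell$.*

The proof combines the Gram–Schmidt argument of Balcan et al. (2006), randomized approximation in the maximum norm (Mathé, 1991), and the telescoping sum of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008).

**Proof** We have $(W_\theta x)_c=\langle\theta,\Psi_c(x)\rangle$, where component $b$ of $\Psi_c(x)$ is $m_b^{-1/2}g_{b,c}$ times the projection of $x$ onto $\mathcal H_b$. Each level contributes at most one to $\|\Psi_c(x)\|^2$, and so do the base blocks together. Conditionally on the blocks and their directions, Lemma 8 applies with $\mathcal Z=\{\Psi_y(x)-\Psi_c(x)\mid c\ne y\}$ and $R^2=4(J+1)$. For every $\theta$ determined by the blocks and their directions, it gives
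$$\mathbb E\mathcal R(\hat W)\le\frac{16(J+1)}\ell\,\mathbb E\|\theta\|^2+8\,\mathbb E\|(W_\theta-W^*)x\|_\infty^2 . \tag{14}$$

*Random spans.* For an i.i.d. input sequence $x'_1,x'_2,\dots$ let $\Pi_t$ project onto the span of the first $t$ terms, with $\Pi_0=0$. The vectors $(\mathrm{Id}-\Pi_t)x'_{t+1}$ are orthogonal and have norm at most one. Moreover, $(\Pi_t,x'_{t+1})$ has the same law as $(\Pi_t,x)$. Bessel's inequality therefore gives, for every $w\in\mathcal H$,
$$\sum_{t\ge0}\mathbb E\langle w,(\mathrm{Id}-\Pi_t)x\rangle^2\le\|w\|^2 . \tag{15}$$

*The base blocks.* For the base block $b$ of class $c$, let $\theta_b$ be the average of $\Pi_tw_c^*$ over $0\le t<2^{s_0}$, computed from the examples of that block. These components contribute at most $B^2$ to $\|\theta\|^2$. Let $W'$ be the residual, with rows $w_c^*-\theta_b$. By convexity and (15),
$$\|W'\|\le B,\qquad\mathbb E\|W'x\|^2\le2^{-s_0}B^2 .$$

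*Splitting the residual.* Take an input sequence independent of $W'$. Put $T_{s_0}=0$, and for $s>s_0$ let $T_s$ be the average of $\Pi_t$ over $2^{s-1}\le t<2^s$. Write $\delta_s=\mathbb E\|W'(\mathrm{Id}-T_s)x\|^2$. We have just bounded $2^{s_0}\delta_{s_0}$ by $B^2$. For $s>s_0$ the ranges of $t$ are disjoint, so convexity and (15) give
$$\sum_{s=s_0}^L2^s\delta_s\le B^2+2B^2=3B^2 .$$

Let $D_s=W'(T_s-T_{s-1})$ for $s_0<s\le L$. Its rows lie in the span of the first $2^s$ inputs, and $\mathbb E\|D_sx\|^2\le2\delta_s+2\delta_{s-1}$. The operators $T_s-T_{s-1}$ are positive semi-definite and sum to at most the identity, so their squares also sum to at most the identity. Hence
$$\sum_s2^s\,\mathbb E\|D_sx\|^2\le18B^2,\qquad\sum_s\|D_s\|^2\le B^2 . \tag{16}$$

*The level blocks.* For a block $b$ of level $s$, let $D_b$ be $D_s$ computed from the examples of $b$, and put $\theta_b=m_b^{-1/2}D_b^{\top}g_b$. Then $\mathbb E\|\theta_b\|^2=\mathbb E\|D_s\|^2/m_b$. Level $s$ has $m_b$ blocks, so (16) and the bound for the base blocks give $\mathbb E\|\theta\|^2\le2B^2$.

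Furthermore,
$$(W_\theta-W^*)x=\sum_bV_b-W'x,\qquad V_b=m_b^{-1}\langle g_b,D_bx\rangle\,g_b ,$$
where the sum runs over the level blocks. Given $W'$ and $x$, the $V_b$ are independent. Since $\mathbb E\,g_bg_b^\top=\mathrm{Id}$, their means telescope to $W'(\mathbb ET_L)x$. By Jensen's inequality, the mean squared distance of this vector from $W'x$ is at most $\delta_L\le3B^22^{-L}$.

Because $\|g_b\|_\infty=1$, (16) yields
$$\sum_b\mathbb E\|V_b\|_\infty^2=\sum_s2^{s-L}\,\mathbb E\|D_sx\|^2\le18B^22^{-L}.$$
Lemma 9 now shows that
$$\mathbb E\|(W_\theta-W^*)x\|_\infty^2\le2\,(3+396\ln d)\,B^22^{-L}.$$
The choice of $L$ gives $2^{-L}<4(J+1)/\ell$. Substituting into (14) completes the proof. ∎

The approximations of $W^*$ built in the last two proofs do not use separability. For an arbitrary distribution and any $W^*$ of norm at most $B$, the bounds of Theorems 11 and 12 hold with the additional term $4\,\mathbb E[1-\mu(W^*;x,y)]_+^2$.

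## 5. Conclusion

The number of coefficients a multi-class SVM needs depends on how its directions are chosen. Among machines whose directions are fixed per class, the $d-1$ dual variables per example of WW cannot be reduced. Sampling negative classes without looking at the inputs brings no gain in the worst case, because the saving per example is paid back in additional examples. Independent dense directions lower the overhead from $d$ to about $\sqrt d$, and no symmetric scheme does better. Multilevel codes lower it to $\ln^2d$. An expansion as short as that of MMR can therefore carry nearly the guarantee of the full CS machine.

Some questions remain open. The last two rows of Table 1 have gaps of $\ln d$ and $\ln^2d$, and we have not treated offset terms. The machines of Theorems 11 and 12 have few unknowns, but their loss evaluates all $d$ scores of each training example, so we make no claim about their training time. We do not know whether their guarantees can be reached by a loss that itself reads only a few linear functionals of the scores.
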